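# Width Does Not Close the Amortisation Gap: A Tight Error Floor for Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are widely used to extract features from neural representations. O'Neill, Gumran and Klindt proved that a ReLU encoder with one latent per feature cannot recover every sparse code exactly. Their theorem leaves open how large the error is, whether it affects typical inputs, and whether a wider SAE can remove it. We answer these questions for random $K$-sparse Gaussian codes in a well-conditioned, sufficiently overcomplete $M\times N$ dictionary with restricted isometry. The true code reconstructs the data exactly with expected $\ell_1$ norm at most $K$. We prove that every SAE of polynomial size, with any decoder and any coordinatewise activations, has mean squared error $\Omega(K^2/M)$ unless its expected $\ell_1$ norm is $\Omega(\sqrt{KM/\log N})$. For random dictionaries with polynomially related dimensions, both quantities are optimal up to constants. When $M^{1/2+\varepsilon}\le K\le M^{1-\varepsilon}$, the error floor is exactly $(1+o(1))K^2/M$.

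## 1 Introduction

The superposition hypothesis holds that a neural network stores many sparse features as non-orthogonal directions in a space of lower dimension (Elhage et al., 2022). Sparse coding recovers such features by solving an optimisation problem for each input. An SAE replaces this optimisation with a linear map followed by a nonlinearity (Bricken et al., 2023). The resulting loss in quality is called the amortisation gap.

O'Neill et al. (2025, Theorem 3.1) showed by a rank argument that this gap is non-zero. Their argument is qualitative and worst-case, and it assigns one latent to each true feature. In practice, SAEs are judged by average reconstruction error and sparsity, learn their own decoders, and may have millions of latents. A wide SAE might use its spare latents to cancel the interference between features, for instance by devoting latents to pairs of them. The rank argument does not exclude this.

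In this paper we show that such cancellation requires an almost dense code. Our main theorem is an average-case lower bound on reconstruction error that holds for every decoder and every choice of coordinatewise activations. It depends on the size of the SAE only through a logarithm. Two matching constructions then determine the trade-off between sparsity and error. An ordinary thresholded SAE already reaches the floor, and the error stays at that order until the $\ell_1$ norm is within a logarithmic factor of that of a dense basis.

## 2 Background and Related Work

### 2.1 Superposition and Sparse Coding

Let $A\in\mathbb R^{M\times N}$ have unit columns $a_1,\dots,a_N$. Put $\Sigma=AA^\top/N$, and write $A_T$ for the submatrix with columns in $T$. Unmarked norms are Euclidean or operator norms. The data are

$$
x=As,\qquad s=\sum_{k=1}^K\gamma_k e_{J_k},\tag{1}
$$

where the $J_k$ are uniform on $\{1,\dots,N\}$, the $\gamma_k$ are standard normal, and all are independent. This is the synthetic model of O'Neill et al., except that indices are drawn with replacement. We have $\|s\|_0\le K$, $\mathbb E\|s\|_1\le\sqrt{2/\pi}\,K$ and $\mathbb E\|x\|^2=K$.

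Sparse coding minimises $\|x-Az\|^2+\lambda\|z\|_1$ for each input (Olshausen and Field, 1996). Taking $z=s$ shows that its expected objective is at most $\lambda K$. If the restricted isometry constant satisfies $\delta_{2K}<\sqrt2-1$, then $\ell_1$ minimisation subject to $Az=x$ returns $s$ exactly (Candès, 2008).

### 2.2 Sparse Autoencoders

An *SAE* of finite width $L$ computes

$$
z_\ell=g_\ell(\langle w_\ell,x\rangle),\qquad \hat x=d_0+\sum_{\ell=1}^L z_\ell d_\ell,\qquad \|d_1\|=\dots=\|d_L\|=1.\tag{2}
$$

The vectors $w_\ell,d_\ell$ and the measurable functions $g_\ell:\mathbb R\to\mathbb R$ are otherwise arbitrary and may depend on $A$. This covers biases, ReLU, JumpReLU and learned activations.

We measure the *size* of an SAE by

$$
\Lambda=\sum_{\ell=1}^L(\mathbb E z_\ell^2)^{1/2}\le\big(L\,\mathbb E\|z\|^2\big)^{1/2}.
$$

Only $\log\Lambda$ enters our bounds. It is $O(\log N)$ whenever the width and the second moment of the code are polynomial in $N$.

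### 2.3 Known Limits of One-Layer Encoders

Several results extend the analysis of one readout per feature. Garg et al. (2026) show that reading all bounded $K$-sparse vectors linearly to fixed accuracy needs $M=\Omega(K^2\log(N/K)/\log K)$ when $N$ is large. They extend this to probes with an activation and a bias. Vafaii et al. (2026) show that, for generic dictionaries, no function of one projection equals a feature's posterior probability in a Bernoulli model with Gaussian noise. Basu Roy Chowdhury and Weiner (2026) bound the loss of the toy model of superposition with power activations.

For wider networks, Bamberger et al. (2023) prove that one hidden ReLU layer cannot recover signed sparse vectors with small worst-case relative error when $M\ll N$. Empirically, SAE error appears to level off as width grows (Engels et al., 2024), and the amortisation gap persists across problem sizes (Barin-Pacela et al., 2026). We know of no earlier lower bound on the trade-off between reconstruction and sparsity for the whole class (2) on sparse data.

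## 3 Theory

We first state the lower bound, then its consequence for the training objective, and finally its tightness.

### 3.1 Provable Suboptimality at Any Width

**Theorem 3.1 (SAE Error Floor).** *For every even $m\ge2$ there are constants $\eta>0$ and $C$ with the following property. Let $4\le K\le M$ and $t\ge\log N$, and put*

$$
Q=M/K,\qquad r=\lceil512\,t^2Q^{1+2/m}\rceil .
$$

*Suppose that*

- **(H1)** $\frac1{2M}I\preceq\Sigma\preceq\frac2MI$;
- **(H2)** $\|A_T\|^2\le2$ *whenever* $|T|\le r$;
- **(H3)** $N\ge8tMQ$.

*Then every SAE with $\Lambda\le e^t$ and $\mathbb E\|z\|_1\le B$, where $B\ge1$, satisfies*

$$
\mathbb E\|x-\hat x\|^2\ \ge\ \eta\,\frac{K(K-1)}{M+K}\left(1-CB\sqrt{\frac t{KM}}\right)_+^2.\tag{3}
$$

*For $m=2$, any $\eta\in(0,1)$ is allowed, with $C$ depending on $\eta$.*

The proof is in Appendix A, and Appendix B compares the statement with earlier results.

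Condition (H2) is the upper half of the restricted isometry property at order $r$. The parameter $m$ lowers this order at the cost of the constants. In the compressed sensing regime $M=K\operatorname{polylog}N$ with $t=O(\log N)$, both $r$ and the overcompleteness required by (H3) are polylogarithmic.

The theorem says that a fraction of order $K/M$ of the variance stays unexplained until the $\ell_1$ norm reaches order $\sqrt{KM/t}$. For comparison, writing $x$ in an orthonormal basis ignores sparsity altogether, and gives zero error with $\mathbb E\|z\|_1\le\sqrt{KM}$.

There is also an $\ell_0$ consequence. Since $(\mathbb E\|z\|_1)^2\le\mathbb E\|z\|_0\,\mathbb E\|z\|^2$, a code with $\mathbb E\|z\|^2=O(K)$ needs $\Omega(M/t)$ active latents on average to reach error $o(K^2/M)$.

**Corollary 3.2 (Gap in the Training Objective).** *Assume the hypotheses of Theorem 3.1, and let $KM/t$ exceed a constant depending on $m$. There is $c=c(m)>0$ such that, for every $\lambda>0$ and every SAE with $\Lambda\le e^t$,*

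$$
\mathbb E\big[\|x-\hat x\|^2+\lambda\|z\|_1\big]\ \ge\ c\min\Big\{\frac{K^2}M,\ \lambda\sqrt{\frac{KM}t}\Big\}.\tag{4}
$$

*For $\lambda\le\sqrt t\,Q^{-3/2}$, this is at least $c\sqrt{M/(Kt)}$ times the objective of sparse coding with $A$.*

*Proof.* Take $B=\sqrt{KM/t}/(2C)\ge1$. Either $\mathbb E\|z\|_1>B$, or (3) applies with the bracket equal to $1/2$. The sparse coding objective is at most $\lambda K$. ∎

### 3.2 The Sparsity–Reconstruction Trade-off

Let $\mathcal E(B)$ be the infimum of $\mathbb E\|x-\hat x\|^2$ over SAEs with $\Lambda\le e^t$ and $\mathbb E\|z\|_1\le B$.

**Theorem 3.3 (Tightness).** *Fix $\varepsilon\in(0,1/2)$ and let $M\to\infty$ with*

$$
M^\varepsilon\le K\le M^{1-\varepsilon},\qquad N\ge M^{2+\varepsilon}/K,\qquad 8\log N\le t\le M^{o(1)}.
$$

*Draw the columns of $A$ independently and uniformly from the unit sphere. With probability $1-o(1)$ the following hold, with constants depending only on $\varepsilon$.*

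1. *If $K\le B\le c\sqrt{KM/t}$, then $\mathcal E(B)=\Theta(K^2/M)$.*
2. *If $K\ge M^{1/2+\varepsilon}$ and $K\le B=o(\sqrt{KM/t})$, then $\mathcal E(B)=(1+o(1))K^2/M$.*
3. *If $B\ge C\sqrt{KM/t}$, then $\mathcal E(B)\le1/M$.*

*A JumpReLU SAE of width $2N$ attains the upper bounds in parts 1 and 2. Bound (4) is tight up to constants for $M^{-3/2}\le\lambda\le K/M$.*

The proof is in Appendix C.

## 4 Discussion

The amortisation gap is present on average, has a definite size, and survives overparameterisation. In the setting of Theorem 3.3(2), extra width, a different decoder and learned activations together cannot improve even the leading constant of a plain thresholded SAE.

The floor arises although the data are noiseless and exactly sparse. An error that stops falling with width is therefore not, by itself, evidence against sparse linear structure in the data.

**Limitations.** The theorem of O'Neill et al. applies to every $K\ge2$ and $M<N$. Our stronger conclusion needs (H1)–(H3), which force $K$ to be at least of order $t^2$, and we have not optimised the constants. The proof uses independent indices and Gaussian amplitudes. It does not cover per-sample TopK, where latents interact through a shared threshold, or multilayer encoders. The leading constant for $K\le\sqrt M$ remains open.

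## References

- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- Bamberger, S., Heckel, R., Krahmer, F. (2023). Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836.
- Barin-Pacela, V., Joshi, S., Camacho, I., Lacoste-Julien, S., Klindt, D. (2026). Stop probing, start coding. arXiv:2603.28744.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- Basu Roy Chowdhury, M., Weiner, E. M. (2026). Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538.
- Bricken, T., et al. (2023). Towards monosemanticity. *Transformer Circuits Thread*.
- Candès, E. (2008). The restricted isometry property and its implications for compressed sensing. *C. R. Math.* 346.
- Elhage, N., et al. (2022). Toy models of superposition. *Transformer Circuits Thread*.
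- Engels, J., et al. (2024). Decomposing the dark matter of sparse autoencoders. arXiv:2410.14670.
- Garg, N., Kleinberg, J., Peng, K. (2026). How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Olshausen, B., Field, D. (1996). Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature* 381.
- O'Neill, C., Gumran, A., Klindt, D. (2025). Compute optimal inference and provable amortisation gap in sparse autoencoders. *ICML*. arXiv:2411.13117.
- Rangamani, A., et al. (2018). Sparse coding and autoencoders. *ISIT*. arXiv:1708.03735.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
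- Vafaii, H., et al. (2026). Inference and learning in sparse autoencoders as natural gradient flow. arXiv:2610.07389.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## Appendix A: Error Floor Proof

We assume (H1)–(H3) and prove (3).

> **Approach:** Construct a random vector $h$ that correlates with $x$ but is nearly orthogonal to the output of every possible latent.

Testing against all single units is the usual duality for wide networks (Bach, 2017). Our choice of $h$ combines three classical devices: integration by parts (Stein, 1981), centring of pair interactions (Hoeffding, 1948), and kernels with vanishing moments (see Tsybakov, 2009).

Below, $\gamma,\zeta,\zeta_1,\zeta_2,\zeta_3$ are independent standard normal variables, except where $\gamma$ is an integration variable. Their density is $\varphi$. We use the standard bounds $\|\zeta\|_{L^p}\le\sqrt p$ and, for binomial $X$, $\|X\|_{L^p}\le C(\mathbb EX+p)$, valid for $p\ge1$. Condition (H1) gives $N\ge M\ge4$, so $t>1$.

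### A.1 The test vector

Fix a smooth even function $\rho$, supported in some interval $[-R,R]$, with

$$
\int\rho=1,\qquad\int\gamma^i\rho(\gamma)\,d\gamma=0\quad(1\le i<m).
$$

An even bump function times a suitable even polynomial has these properties. Put

$$
\alpha=\rho/\varphi,\qquad\beta=-\rho'/\varphi,\qquad\eta=\big(\mathbb E\alpha(\gamma)^2\,\mathbb E\beta(\gamma)^2\big)^{-1}.
$$

Both functions are bounded, $\alpha$ is even, $\beta$ is odd, and $\mathbb E\alpha(\gamma)=\mathbb E[\gamma\beta(\gamma)]=1$.

For $m=2$ we may take $\rho(\gamma)$ proportional to $\varphi(\gamma)\chi(\gamma/R)$, where $\chi$ is a smooth even cutoff equal to $1$ near $0$. As $R\to\infty$ we then have $\alpha\to1$ and $\beta\to\gamma$ in $L^2$, so $\eta\to1$. In the rest of this appendix, $C$ depends only on $m$ and $\rho$.

Let

$$
Y_j=a_ja_j^\top-\Sigma,\qquad W=(M\Sigma)^{-1}.
$$

Then $\sum_jY_j=0$, $\|Y_j\|\le1$ and $\|W\|\le2$. Summing over ordered pairs, define

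$$
h=\sum_{k\ne k'}\alpha(\gamma_k)\beta(\gamma_{k'})\Big(\frac1MI-Y_{J_k}W\Big)a_{J_{k'}},\qquad S=\frac{K(K-1)}M .
$$

**Lemma A.1.** *We have $\mathbb Eh=0$, $\ \mathbb E\langle h,x\rangle=S$, and $\mathbb E\|h\|^2\le S(M+K)/(\eta M)$.*

*Proof.* The first claim holds because $\beta$ is odd. For the second, $\mathbb E[\alpha(\gamma_k)\beta(\gamma_{k'})x\mid J]=a_{J_{k'}}$ and $\mathbb EY_{J_k}=0$, so each ordered pair contributes $1/M$.

For the third, write $h=\sum_{k'}U_{k'}-\sum_{k\ne k'}X_{kk'}$, where

$$
U_{k'}=\frac1M\beta(\gamma_{k'})a_{J_{k'}}\sum_{k\ne k'}\alpha(\gamma_k),\qquad X_{kk'}=\alpha(\gamma_k)\beta(\gamma_{k'})Y_{J_k}Wa_{J_{k'}}.
$$

These summands are pairwise orthogonal in $L^2$. For two summands with different $k'$, flip the sign of $\gamma_{k'}$. Two distinct summands with the same $k'$ include some $X_{kk'}$, and the other does not depend on $J_k$, so we average over $J_k$.

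Now $\mathbb E\|U_{k'}\|^2\le(K-1)^2/(\eta M^2)$. Bounding the variance in $J_1$ by the second moment gives

$$
\mathbb E\|Y_{J_1}Wa_{J_2}\|^2\le\mathbb E\langle a_{J_1},Wa_{J_2}\rangle^2=\operatorname{tr}(\Sigma W\Sigma W)=1/M .
$$

Hence $\mathbb E\|X_{kk'}\|^2\le1/(\eta M)$, and summing proves the claim. ∎

### A.2 One latent

Put $q=1+1/t$, with conjugate exponent $q'=t+1$.

**Lemma A.2.** *Let $\|d\|=1$, $w\in\mathbb R^M$ and $y=\langle w,x\rangle$. For every measurable $g$ with $\mathbb Eg(y)^2<\infty$,*

$$
\big|\mathbb E[\langle d,h\rangle g(y)]\big|\le C\sqrt t\,Q^{-3/2}\,\|g(y)\|_{L^q}.
$$

*Proof.* If $w=0$, the left side vanishes. Otherwise rescale so that $\|w\|=1$. By truncation and dominated convergence we may assume that $g$ is bounded. We normalise $\|g(y)\|_{L^q}=1$.

**Step 1: heavy and light features.** Put $v_j=\langle w,a_j\rangle$ and $V_k=v_{J_k}$, so that $y=\sum_k\gamma_kV_k$. Call $j$ *heavy* if $v_j^2>2/r$ and *light* otherwise. Denote the two sets by $\mathcal H$ and $\mathcal L$.

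Any $r$ heavy indices would violate (H2). So $|\mathcal H|<r$, and therefore $\|A_{\mathcal H}\|^2\le2$. Taking traces gives $|\mathcal H|\le2M$. By (H3) and $r\le513t^2Q^2$,

$$
\frac{|\mathcal H|}N\le\frac14,\qquad\frac{K|\mathcal H|}N\le65t.\tag{5}
$$

Let $\tau=\sum_{k\ge3}V_k^2$, and let $\mathcal G$ be the event $\tau\ge1/(16Q)$. The variables $V_k^2\mathbf 1\{J_k\in\mathcal L\}$ are independent and lie in $[0,2/r]$. Each has mean at least $\frac1{2M}-\frac2N\ge\frac1{4M}$, so their sum over $k\ge3$ has mean at least $1/(8Q)$. Chernoff's inequality gives

$$
\mathbb P(\mathcal G^c)\le e^{-r/(128Q)}\le e^{-4t^2}.
$$

By exchangeability,

$$
\mathbb E[\langle d,h\rangle g(y)]=K(K-1)\,\mathbb E\Big[\alpha(\gamma_1)\beta(\gamma_2)g(y)\,d^\top\Big(\frac1MI-Y_{J_1}W\Big)a_{J_2}\Big].\tag{6}
$$

By Hölder's inequality, $\mathcal G^c$ contributes at most

$$
CK^2\,\mathbb P(\mathcal G^c)^{1/q'}\le CK^2N^{-2}\le CQ^{-2}
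$$

in absolute value. This is within the claimed bound, so it remains to treat $\mathcal G$.

**Step 2: an exact cancellation.** Fix $J_3,\dots,J_K$ such that $\mathcal G$ holds. The function $G(\xi)=\mathbb Eg(\xi+\sqrt\tau\zeta)$ is smooth. Define the symmetric function

$$
F(u,v)=\iint\rho(\gamma)\rho(\gamma')\,G'(u\gamma+v\gamma')\,d\gamma\,d\gamma'.
$$

Integration by parts in $\gamma_2$ gives

$$
\mathbb E[\alpha(\gamma_1)\beta(\gamma_2)g(y)\mid J]=V_2F(V_1,V_2).
$$

Moreover $V_2a_{J_2}=(Y_{J_2}+\Sigma)w$, and

$$
\Big(\frac1MI-Y_{J_1}W\Big)(Y_{J_2}+\Sigma)=\frac\Sigma M-Y_{J_1}WY_{J_2}+\frac{Y_{J_2}-Y_{J_1}}M .
$$

The last term is antisymmetric in $J_1,J_2$, so its product with $F(V_1,V_2)$ has mean zero. The contribution of $\mathcal G$ to (6) is therefore

$$
K(K-1)\Big(\frac{d^\top\Sigma w}M\,\mathbb E[\mathbf 1_{\mathcal G}F(V_1,V_2)]-\mathbb E[\mathbf 1_{\mathcal G}\,d^\top\Pi w]\Big),\tag{7}
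$$

where $\Pi=N^{-2}\sum_{i,j}F(v_i,v_j)\,Y_iWY_j$. Since $\sum_jY_j=0$, we may replace $F$ in the definition of $\Pi$ by

$$
\Delta(u,v)=F(u,v)-F(u,0)-F(0,v)+F(0,0).
$$

**Step 3: scalar estimates.** Keep $J_3,\dots,J_K$ fixed, and put

$$
\omega=\sqrt{tQ},\qquad\nu(u)=\big\|g(\sqrt{\tau+u^2}\,\zeta)\big\|_{L^q}.
$$

We first show that

$$
|F(u,v)|\le C\omega\,\nu(u)\qquad\text{whenever }|v|\le|u|.\tag{8}
$$

For $u\ne0$, use $\gamma+(v/u)\gamma'$ as a new variable. This gives $F(u,v)=\int\tilde\rho(\gamma)G'(u\gamma)\,d\gamma$, where $|\tilde\rho|\le\|\rho\|_\infty\|\rho\|_1$ and $\tilde\rho$ is supported in $[-2R,2R]$. For $u=v=0$, take $\tilde\rho=\rho$. In both cases $|\tilde\rho|\le C\varphi$. Since $G'(\xi)=\tau^{-1/2}\mathbb E[\zeta g(\xi+\sqrt\tau\zeta)]$,

$$
|F(u,v)|\le C\tau^{-1/2}\,\mathbb E|\zeta\,g(u\gamma+\sqrt\tau\zeta)|\le C\sqrt Q\,\|\zeta\|_{L^{q'}}\,\nu(u).
$$

This proves (8).

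Next we show that a light feature barely changes $F$. Put $\sigma^2=\tau/3$. For $j\in\mathcal L$ we have $v_j^2/\sigma^2\le96Q/r\le t^{-2}Q^{-2/m}$. Define

$$
\psi_j(\zeta)=\int\rho(\gamma)\exp\Big(\frac{v_j\gamma}\sigma\zeta-\frac{v_j^2\gamma^2}{2\sigma^2}\Big)d\gamma-1 .
$$

The $m$-th derivative of $\delta\mapsto e^{\delta\zeta-\delta^2/2}$ is $\mathrm{He}_m(\zeta-\delta)e^{\delta\zeta-\delta^2/2}$, where $\mathrm{He}_m$ is the Hermite polynomial. Taylor's theorem and the vanishing moments of $\rho$ give, for all $j\in\mathcal L$,

$$
|\psi_j(\zeta)|\le\Psi(\zeta):=\frac C{t^mQ}(1+|\zeta|)^me^{R|\zeta|/t}.
$$

By Cauchy–Schwarz and Gaussian moment bounds,

$$
\|\Psi(\zeta)\|_{L^{q'}}\le\frac C{t^{m/2}Q}\le\frac C{tQ}.\tag{9}
$$

Let $Z=\sigma(\zeta_1+\zeta_2+\zeta_3)$, so that $G'(\xi)=\sigma^{-1}\mathbb E[\zeta_3g(\xi+Z)]$. We use the Gaussian change of measure $\mathbb Ef(\zeta+\delta)=\mathbb E[f(\zeta)e^{\delta\zeta-\delta^2/2}]$ to absorb the shift $v_j\gamma'$ into $\zeta_2$. For $j\in\mathcal L$ and any $u$, this yields

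$$
F(u,v_j)-F(u,0)=\sigma^{-1}\,\mathbb E\big[\alpha(\gamma)\,\zeta_3\,\psi_j(\zeta_2)\,g(u\gamma+Z)\big].
$$

Apply this at $u$ and at $0$. Hölder's inequality, the independence of $\zeta_2$ and $\zeta_3$, and (9) give

$$
|\Delta(u,v_j)|\le\frac{C\omega}{tQ}\big(\nu(u)+\nu(0)\big)\qquad(j\in\mathcal L).\tag{10}
$$

If $i$ is also light, we absorb its shift into $\zeta_1$ in the same way:

$$
\Delta(v_i,v_j)=\sigma^{-1}\,\mathbb E\big[\zeta_3\,\psi_i(\zeta_1)\,\psi_j(\zeta_2)\,g(Z)\big]\qquad(i,j\in\mathcal L).\tag{11}
$$

**Step 4: the matrix $\Pi$.** For real numbers with $|\xi_j|\le\xi$ and any set $T$, we have $\|\sum_{j\in T}\xi_jY_j\|\le\xi(\|A_T\|^2+|T|\,\|\Sigma\|)$. By (H1) and Step 1,

$$
\Big\|\sum_{j\in\mathcal L}\xi_jY_j\Big\|\le\frac{4N}M\xi,\qquad\Big\|\sum_{j\in\mathcal H}\xi_jY_j\Big\|\le6\xi.\tag{12}
$$

Put $\nu_{\mathcal H}=N^{-1}\sum_{i\in\mathcal H}(\nu(v_i)+\nu(0))$. We split $\Pi=N^{-2}\sum_{i,j}\Delta(v_i,v_j)Y_iWY_j$ into three parts.

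*Both indices light.* By (11), this part equals

$$
\sigma^{-1}\,\mathbb E[\zeta_3\,g(Z)\,D(\zeta_1)WD(\zeta_2)],\qquad D(\zeta)=N^{-1}\sum_{j\in\mathcal L}\psi_j(\zeta)Y_j .
$$

By (12), $\|D(\zeta)\|\le4\Psi(\zeta)/M$. Hölder's inequality and (9) bound the norm of this part by $C\omega\nu(0)/M^2$.

*One index light.* Fix the heavy index and sum over the light one, using (10), the symmetry of $\Delta$, and (12). This part has norm at most $C\omega\nu_{\mathcal H}/(tMQ)$.

*Both indices heavy.* We treat the four terms of $\Delta$ separately, using (8) and the second bound in (12).

- For $F(v_i,v_j)$, split the pairs into $|v_j|\le|v_i|$ and $|v_j|>|v_i|$. In each case, sum first over the index with the smaller value.
- For $F(v_i,0)$ and $F(0,0)$, sum first over $j$.
- For $F(0,v_j)$, sum first over $i$.

Each inner sum has norm at most $C\omega(\nu(v)+\nu(0))$, where $v$ is the value at the remaining index. This part therefore has norm at most $C\omega\nu_{\mathcal H}/N$.

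Since $N\ge tMQ$, the three parts together give

$$
\|\Pi\|\le C\omega\Big(\frac{\nu(0)}{M^2}+\frac{\nu_{\mathcal H}}{tMQ}\Big).\tag{13}
$$

**Step 5: averaging.** Let

$$
\mathcal N=\big(\mathbb E[\,|g(y)|^q\mid J_1,\dots,J_K]\big)^{1/q}.
$$

This is a symmetric function of the $J_k$, with $\mathbb E\mathcal N\le\|\mathcal N\|_{L^q}=1$. On $\mathcal G$ it equals $\nu(\sqrt{V_1^2+V_2^2})$.

Comparing centred Gaussian densities whose variances differ by a factor of at most two gives

$$
\nu(u)\le2\,\nu(\sqrt{u^2+v^2})\qquad\text{whenever }v^2\le\tau+u^2.\tag{14}
$$

By (8), the symmetry of $F$, and (14), we have $|F(V_1,V_2)|\le C\omega\mathcal N$ on $\mathcal G$. The first term of (7) is thus at most $C\omega K^2/M^2=C\omega Q^{-2}$ in absolute value.

On $\mathcal G$, every light $v_j$ satisfies $v_j^2\le\tau$. By (5), a uniform index is light with probability at least $1/2$. So on $\mathcal G$, (14) gives

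$$
\nu(V_1)\le4\,\mathbb E_{J_2}\mathcal N,\qquad\nu(0)\le4\,\mathbb E_{J_1}\nu(V_1)\le16\,\mathbb E_{J_1,J_2}\mathcal N .
$$

In particular, $\mathbb E[\mathbf 1_{\mathcal G}\nu(0)]\le16$.

Let $n_{\mathcal H}$ count the $k$ with $J_k\in\mathcal H$. It is binomial with mean at most $65t$, so $\|n_{\mathcal H}\|_{L^{q'}}\le Ct$. By the symmetry of $\mathcal N$ and Hölder's inequality,

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1N\sum_{i\in\mathcal H}\nu(v_i)\Big]\le4\,\mathbb E[\mathbf 1\{J_1\in\mathcal H\}\,\mathcal N]=\frac4K\,\mathbb E[n_{\mathcal H}\,\mathcal N]\le\frac{Ct}K .
$$

Together with (5), this gives $\mathbb E[\mathbf 1_{\mathcal G}\nu_{\mathcal H}]\le Ct/K$. By (13), the second term of (7) is at most

$$
CK^2\omega\Big(\frac1{M^2}+\frac1{KMQ}\Big)\le C\omega Q^{-2}
$$

in absolute value. Since $\omega Q^{-2}=\sqrt t\,Q^{-3/2}$, the lemma follows. ∎

### A.3 Summing over the latents

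*Proof of Theorem 3.1.* Put $\vartheta=2/(t+1)$. Interpolation between $L^1$ and $L^2$, followed by Hölder's inequality in $\ell$, gives

$$
\sum_\ell\|z_\ell\|_{L^q}\le\sum_\ell\|z_\ell\|_{L^1}^{1-\vartheta}\|z_\ell\|_{L^2}^{\vartheta}\le B^{1-\vartheta}\Lambda^\vartheta\le e^2B .
$$

The bias $d_0$ contributes nothing to $\mathbb E\langle h,\hat x\rangle$, because $\mathbb Eh=0$. By Lemma A.2 and $S\ge K/(2Q)$,

$$
|\mathbb E\langle h,\hat x\rangle|\le C\sqrt t\,Q^{-3/2}B\le CSB\sqrt{t/(KM)} .
$$

Lemma A.1 and Cauchy–Schwarz now give

$$
S\Big(1-CB\sqrt{\frac t{KM}}\Big)\le\mathbb E\langle h,x-\hat x\rangle\le\Big(\frac{S(M+K)}{\eta M}\Big)^{1/2}\big(\mathbb E\|x-\hat x\|^2\big)^{1/2}.
$$

Rearranging proves (3). ∎

## Appendix B: Relating the Error Floor to Prior Results

The results of O'Neill et al. (2025), Garg et al. (2026) and Vafaii et al. (2026) ask a designated unit to report a designated feature. Theorem 3.1 requires no correspondence between latents and features. An SAE may split, merge or duplicate features, and only its reconstruction and sparsity are scored. The benchmark is sparse coding with the generating dictionary.

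Exact recovery is a special case. The code $z=s$ with decoder $A$ has zero error, $\mathbb E\|z\|_1\le K$ and $\Lambda=\sqrt{NK}\le N$. Under (H1)–(H3) with $t=\log N$, it contradicts (3) as soon as $M$ exceeds a constant multiple of $K\log N$.

Bamberger et al. (2023) allow any width. Their bound concerns worst-case recovery of $s$ on an unbounded domain and uses the homogeneity of ReLU. It does not bound average reconstruction error at a given sparsity.

Finally, distributional guarantees for one-layer encoders, such as those of Rangamani et al. (2018), are consistent with our bound. An encoder can identify the active features well and still misjudge their amplitudes. This is the leading source of error in Appendix C.1.

## Appendix C: Matching Constructions

We prove Theorem 3.3. Constants now depend only on $\varepsilon$. With probability $1-o(1)$, the dictionary satisfies

$$
\|M\Sigma-I\|=o(1),\qquad\max_{|T|\le M^{1-\varepsilon/2}}\|A_T\|\le1+o(1),\qquad\max_{i\ne j}|\langle a_i,a_j\rangle|\le\mu:=C\sqrt{\frac{\log N}M}.
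$$

The first two are the standard bounds $O(\sqrt{M/N})$ on the covariance error and $O(\sqrt{k\log N/M})$ on the restricted isometry constant of order $k$ (Vershynin, 2012, Theorems 5.39 and 5.65). The third is a union bound over spherical caps. Fix such a dictionary.

Conditions (H1) and (H3) hold for large $M$. For even $m>4/\varepsilon$ we have $r\le M^{1-\varepsilon/2}$, so (H2) holds as well. If $K\ge M^{1/2+\varepsilon}$, then (H2) already holds with $m=2$. Theorem 3.1 therefore gives the lower bounds in parts 1 and 2, where in part 2 we let $\eta\uparrow1$.

### C.1 A thresholded SAE reaches the floor

This is the usual analysis of one thresholding step. Write

$$
y_j=\langle a_j,x\rangle=s_j+n_j,\qquad n_j=\sum_{k:J_k\ne j}\gamma_k\langle a_j,a_{J_k}\rangle .
$$

Put $\theta=\mu\sqrt{40K\log N}$, and set $z_j=y_j\mathbf 1\{|y_j|>\theta\}$ and $\hat x=Az$. Each $z_j$ is realised by two JumpReLU latents with decoders $\pm a_j$. The size is at most $2N\sqrt K\le e^t$.

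Given $J$, each $n_j$ is Gaussian with variance at most $K\mu^2$. Thus $\max_j|n_j|\le\theta$ outside an event of probability at most $2N^{-19}$. We always have $\|z\|_1\le N\|x\|$, and $\mathbb E\|x\|^4\le3K^2$. By Cauchy–Schwarz, the exceptional event contributes $O(N^{-6})$ to both the error and the expected $\ell_1$ norm.

Outside that event, $z-s$ is supported on $T=\{J_1,\dots,J_K\}$, and

$$
z_j-s_j=n_j-y_j\mathbf 1\{|y_j|\le\theta\}.
$$

The first term satisfies

$$
\mathbb E\sum_{j\in T}n_j^2\le K(K-1)\operatorname{tr}\Sigma^2\le(1+o(1))K^2/M .
$$

Given $J$, each $y_j$ with $j\in T$ is Gaussian with variance at least one. Hence

$$
\mathbb E\sum_{j\in T}y_j^2\,\mathbf 1\{|y_j|\le\theta\}\le K\theta^3=O(KQ^{-3/2}\log^3N)=o(K^2/M).
$$

Since $\|A_T\|\le1+o(1)$, the error is at most $(1+o(1))K^2/M$. Also,

$$
\mathbb E\|z\|_1\le\mathbb E\|s\|_1+\mathbb E\sum_{j\in T}|n_j|+o(1)\le\big(\sqrt{2/\pi}+o(1)\big)K\le K .
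$$

This completes parts 1 and 2.

### C.2 A nearly dense SAE passes below the floor

We sample latents from an integral representation, as in Barron (1993). Fix $p=\lceil3/\varepsilon\rceil+1$ and put $X=\|x\|^2/K$.

**Concentration of $X$.** Let $P=6pt$, and let $n_*$ be the largest multiplicity among $J_1,\dots,J_K$. Given $J$, the variable $\|x\|^2$ is a Gaussian quadratic form. Its matrix is positive semidefinite, with trace $K$ and norm at most $2n_*$, so its squared Frobenius norm is at most $2Kn_*$.

The binomial moment bound gives $\|n_*\|_{L^P}\le CN^{1/P}P\le CP$. A centred Gaussian quadratic form has $L^P$ norm at most $P$ times its $L^2$ norm, by hypercontractivity. Therefore, for large $M$,

$$
\|X-1\|_{L^P}\le\frac{CP^{3/2}}{\sqrt K}=K^{-1/2+o(1)},\qquad\mathbb EX^b\le2\quad(0\le b\le P).\tag{15}
$$

**The activation.** For integers $1\le\kappa\le M$, let

$$
f_\kappa(y)=\frac{y^{2\kappa+1}}{(2\kappa+1)!!\,K^\kappa}.
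$$

For fixed $x$ and $w\sim N(0,I_M)$,

$$
\begin{aligned}
\mathbb E_w\big[w\,f_\kappa(\langle w,x\rangle)\big]&=X^\kappa x,\\
\mathbb E_w\big[\|w\|\,|f_\kappa(\langle w,x\rangle)|\big]&\le C\sqrt{M/\kappa}\;X^\kappa\|x\|,\\
\mathbb E_w\big[\|w\|^2f_\kappa(\langle w,x\rangle)^2\big]&\le C^\kappa M\,X^{2\kappa}\|x\|^2.
\end{aligned}\tag{16}
$$

To check these, split $w$ into its component $\zeta$ along $x$ and an independent orthogonal part. Then use

$$
\mathbb E\zeta^{2\kappa+2}=(2\kappa+1)!!,\qquad\mathbb E|\zeta|^{2\kappa+1}\le\frac{C(2\kappa+1)!!}{\sqrt\kappa},\qquad(4\kappa+3)!!\le16^{\kappa+1}\big((2\kappa+1)!!\big)^2.
$$

For an integer $1\le n\le t$, set $g=\sum_{i=1}^p(-1)^{i+1}\binom pif_{in}$. By the first line of (16),

$$
\mathbb E_w[w\,g(\langle w,x\rangle)]=x-(1-X^n)^px .
$$

**The SAE.** Draw $L=\lfloor e^t\rfloor$ independent copies $w_\ell$ of $w$, and put

$$
z_\ell=\frac{\|w_\ell\|}L\,g(\langle w_\ell,x\rangle),\qquad d_\ell=\frac{w_\ell}{\|w_\ell\|},\qquad d_0=0 .
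$$

Since $|1-X^n|\le n|X-1|\max(1,X)^n$, Cauchy–Schwarz and (15) bound the squared bias by

$$
K\,\mathbb E[X(1-X^n)^{2p}]\le K^{1-p+o(1)}\le M^{-2}.
$$

Now average over both the data and the $w_\ell$. By (15), (16) and Jensen's inequality, there is a constant $C_1\ge e$, independent of $n$, such that

$$
\mathbb E\|x-\hat x\|^2\le M^{-2}+\frac{C_1^nKM}L,\qquad\mathbb E\|z\|_1\le C\sqrt{\frac{KM}n},\qquad\mathbb E\Lambda\le\sqrt{C_1^nKM}.
$$

Choose $n=\lfloor t/(2\log C_1)\rfloor$. As $t\ge8\log N$, the three bounds become $O(M^{-2})$, $O(\sqrt{KM/t})$ and at most $Me^{t/4}$. By Markov's inequality, some choice of the $w_\ell$ keeps all three quantities within four times these bounds. For large $M$, that SAE has error at most $1/M$, expected $\ell_1$ norm at most $C\sqrt{KM/t}$, and size at most $e^t$. This proves part 3.

Finally, for $M^{-3/2}\le\lambda\le K/M$, the SAEs of Appendices C.1 and C.2 have objectives $O(K^2/M)$ and $O(\lambda\sqrt{KM/t})$ respectively. The smaller of the two matches (4). ∎
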